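# Reaching and Passing the Greedy Bound in Dynamic Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic diversification asks for $k$ mutually distant points from a pool that changes by insertions and deletions. Marienwald, Pronobis, Müller and Nakajima proved that incremental cover trees achieve the approximation factor 6, whereas the static greedy algorithm achieves 2. Later work reached $2+\varepsilon$, but its efficiency requires either a small doubling dimension or updates that do not depend on earlier answers.

We remove both assumptions. In every metric space we obtain the factor $2+\varepsilon$ in $\tilde O(k^3/\varepsilon)$ worst-case time per operation, against an adversary who sees the entire state of the algorithm. No factor below 2 is possible there in sublinear time.

For Euclidean data we go below 2. A new selection strategy on the unmodified cover tree has the factor $2-1/(100k^2)$. It is deterministic, and its query time is polynomial in $k$ when the doubling dimension is fixed.

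## 1 Introduction

Search engines and recommender systems display a few items from a large pool, and these items should not resemble each other. A standard formulation is the following.

**Definition 1 (Diversification problem).** Let $V$ be a finite subset of a metric space $(\mathcal V,d)$, and let $2\le k\le |V|$. The diversity of a set $S$ is
$$div(S)=\min_{s,s'\in S,\ s\ne s'}d(s,s').$$
The $k$-max-min diversification problem asks for a $k$-element subset of $V$ of largest diversity. We write $d^*$ for the optimal value.

The greedy max-min algorithm (GMM) finds a set of diversity at least $d^*/2$, and a better guarantee in general metrics is NP-hard [17]. For changing pools, Drosou and Pitoura [7] proposed the incremental cover tree (ICT) and proved the bound $d^*/8$. Marienwald et al. [13] improved this to $d^*/6$ for two selection strategies and showed that their analysis is tight.

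Two later approaches reach $d^*/(2+\varepsilon)$. Pellizzoni et al. [16] use deeper layers of the cover tree, at a cost exponential in the doubling dimension. The algorithms of Chan et al. [5] and Bateni et al. [2] work in every metric, but they are fast only if the updates do not depend on their random choices. This is a real restriction for diversification: a user who consumes a displayed item deletes a point that the algorithm has just selected.

This paper improves on both approaches. In the table, $D$ is the doubling dimension and $\Delta$ is the aspect ratio. The notation $\tilde O$ hides polylogarithmic factors in $\Delta$ and the pool size.

| Method | Space | Factor | Update time | Updates may depend on answers |
|---|---|---|---|---|
| ICT Greedy, ICT Inherit [13] | metric | $6$ | $2^{O(D)}\log\Delta$ | yes |
| Pellizzoni et al. [16] | metric | $2+\varepsilon$ | $2^{O(D)}\log\Delta$ | yes |
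| Bateni et al. [2] | metric | $2+\varepsilon$ | $\tilde O(k/\varepsilon)$, amortized | no |
| **Theorem 1** | metric | $2+\varepsilon$ | $\tilde O(k^3/\varepsilon)$, worst case | yes |
| **Theorem 2** | Euclidean | $2-\frac1{100k^2}$ | $2^{O(D)}\log\Delta$ | yes |

To our knowledge, Theorem 1 is the first to attain the factor $2+\varepsilon$ in general metrics under adaptive updates in time $\tilde O(\mathrm{poly}(k)/\varepsilon)$. Theorem 2 gives, again to our knowledge, the first polynomial-time cover-tree strategy whose guarantee is better than that of GMM for every $k$.

## 2 Background

An algorithm has *approximation factor* $\alpha$ if its output $S$ satisfies $div(S)\ge d^*/\alpha$. We write $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$.

### 2.1 Greedy Algorithms

GMM repeatedly adds the point farthest from those already chosen. Its threshold version, which goes back to Hochbaum and Shmoys [10], fixes $r$ and keeps adding points at distance at least $r$ from the chosen ones.

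Suppose $r\le d^*/2$. Then no point is at distance less than $r$ from two points of an optimal solution. Each choice therefore blocks at most one optimal point, and the procedure finds $k$ points. Both of our theorems refine this argument.

### 2.2 Incremental Cover-tree Approaches

A cover tree [3] with base 2 consists of layers $C_i\subseteq V$, $i\in\mathbb Z$. All sufficiently high layers contain only the root, and all sufficiently low layers equal $V$. The layers have three properties.

1. *Nesting:* $C_i\subseteq C_{i-1}$.
2. *Covering:* each point of $C_{i-1}$ has a parent in $C_i$ at distance at most $2^i$.
3. *Separation:* distinct points of $C_i$ are more than $2^i$ apart.

The *termination layer* is the highest layer with at least $k$ points. ICT Greedy applies GMM to this layer, and ICT Inherit does the same after seeding GMM with the layer above. For a general base $b$, both have the factor $2+2b/(b-1)$, and this is tight even on the real line [13]. Deeper layers were used to improve the factor in [18] and [16].

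A space has doubling dimension $D$ if every ball can be covered by $2^D$ balls of half its radius.

**Proposition 1** ([16], Theorems 1 and 2). *In a space of doubling dimension $D$, a cover tree can be maintained deterministically in time $2^{O(D)}\log\Delta$ per insertion or deletion. The tree is stored with its single-child chains contracted.*

### 2.3 Diversification of Dynamic Data

The pool starts empty and never holds more than $N$ points. We write $V_t$ for the pool after update $t$. Distances within the pool lie in a known range $[d_{\min},d_{\max}]$, and $\Delta=d_{\max}/d_{\min}$. As in [2], the distance between any two points inserted so far, including deleted ones, can be evaluated in unit time. Drawing a uniformly random array index also takes unit time.

The metric space is arbitrary but fixed. An *adaptive adversary* chooses each operation knowing the whole history, including every random bit drawn so far.

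Work on such adversaries has concentrated on the related $k$-center problem. The factor $4+\varepsilon$ is known with amortized update time $\tilde O(k^6)$ [4], and with exponent $2.5$ in Euclidean space [1]. Grilnberger and Skarlatos [8] obtain a larger constant in $\tilde O(k)$ worst-case time. For $k=2$, diversification is the diameter problem, which is treated in Euclidean space in [1, 9].

## 3 Theoretical Analysis

### 3.1 Arbitrary Metric Spaces

The first theorem has a parameter $\delta$ that trades the size of the output against time. The choice $\delta=1/k$ gives the problem of Definition 1.

**Theorem 1.** *Fix a constant $c\ge1$. Let $2\le k\le N$, $\varepsilon\in(0,1]$ and $\delta\in[1/k,1/2]$, and put $\Lambda=1+\varepsilon^{-1}\log\Delta$. There is a randomized data structure for arbitrary metric spaces with worst-case update time*
$$O\big(\Lambda\,k\,\delta^{-2}\log^2(1/\delta)\log^3N\big)$$
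*and worst-case query time*
$$O\big(\Lambda\,k^2\delta^{-1}\log^2(1/\delta)\log^2N\big).$$
*A query on a pool of at least $k$ points returns a subset $S$ of the pool with*
$$(1-\delta)k<|S|\le k\qquad\text{and}\qquad div(S)\ge \frac{d^*}{2+\varepsilon}.$$
*For every adaptive adversary and every $t$, the probability that a query at time $t$ violates this guarantee is at most $N^{-c}$.*

**Corollary 1.** *Against an adaptive adversary, a set of exactly $k$ points with approximation factor $2+\varepsilon$ can be maintained in worst-case time $O(\Lambda k^3\log^2k\log^3N)$ per update. The failure probability is at most $N^{-c}$ at each time.*

The corollary follows by taking $\delta=1/k$ and issuing a query after every update.

We outline the proof of the theorem and give the details in Appendix A. Storing a greedy solution does not help, because the adversary can delete it. We store a *distribution* over executions of the threshold greedy algorithm, and each query draws fresh executions. The distribution has two properties:

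- Every individual point of the pool is unlikely to be left uncovered.
- No recently deleted point is likely to be selected.

The first property holds for all points, so it holds for the unknown optimal ones. This is enough for the counting argument of Section 2.1, even if no single execution covers the whole pool.

Points that are uncovered too often are passed to a smaller layer, where they are sampled at a higher rate. Within a layer, the sampling rate is doubled only for points whose probability of being uncovered has been shown to be correspondingly small. This keeps all selection probabilities low, so a layer survives many deletions.

Several ingredients have precedents. Shrinking layers of samples are due to Mettu and Plaxton [14] and are used dynamically in [8]. Giving more weight to points that violate a sampled solution is Clarkson's idea [6]. Witnesses drawn after the adversary's move are used for the diameter in [9], and rebuilding in the background is classical [15]. Our contribution is the pair of pointwise probability invariants, which lets us handle deletions without enlarging the covering radius.

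### 3.2 Cover Trees on Euclidean Data

In Euclidean space, two points at distance $2r$ fit in a ball of radius slightly above $r$ only if its center is close to their midpoint. We select outermost points, which cannot be close to such a midpoint. Selecting extreme points first is a known heuristic for unit disk graphs [12]. Here we need a quantitative version, obtained from an enclosing ball of bounded radius.

**Algorithm 1: Peel$(C,\theta)$.** Start with $X=C$ and $S=\emptyset$. While $X\neq\emptyset$ and $|S|<k$, do the following.

1. Choose any $p\in X$. Sort $X$ as $x_1=p,x_2,\dots$ by the distances $\rho_a=d(p,x_a)$, and put $\rho_{|X|+1}=\infty$.
2. Let $g$ be the first index with $\rho_{g+1}-\rho_g\ge\theta$. Put $y=x_g$ and $R=\rho_g$.
3. If $R\ge 2k\theta$, choose for each $a=0,\dots,k-1$ a point of $X$ whose distance from $p$ lies in $[2a\theta,(2a+1)\theta)$. Return these $k$ points.
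4. Otherwise add $y$ to $S$, and remove from $X$ all points at distance less than $\theta$ from $y$.

After the loop, return $S$. The call *succeeds* if it returns $k$ points.

**Algorithm 2: ICT Peel.** Put $\kappa=1/(200k^2)$.

1. Find the termination layer $C_i$, and list the layer $C_j$ with $j=i-\lceil\log_2(4/\kappa)\rceil$.
2. Let $\theta_a=2^{i-1}(1+\kappa)^a$ for $0\le a\le A$, where $A$ is the first index with $\theta_A>2^{i+3}$.
3. By binary search, find $a$ such that Peel$(C_j,\theta_a)$ succeeds and Peel$(C_j,\theta_{a+1})$ fails. Return the output of the successful call.

**Theorem 2.** *Suppose the points come from a subset of a Euclidean space, and this subset has doubling dimension $D$. Given a cover tree for $V$ and any $k$ with $2\le k\le|V|$, ICT Peel returns $k$ points with approximation factor*
$$\alpha^{\mathrm{ICT\ Peel}}\le 2-\frac1{100k^2}.$$
*It is deterministic and takes time $O(km\log m\log k)$, where*
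$$m=\min\{|V|,\ k\,(12800k^2)^D\}.$$

The tree is not modified. Updates therefore cost what Proposition 1 states, and $k$ may be chosen at query time.

The proof is in Appendix B. All points removed in step 4 of Peel lie in a ball of radius $R<2k\theta$ that has $y$ on its boundary. The midpoint of two optimal points in this ball lies at depth $\Omega(\theta/k)$ below the boundary. The threshold can therefore exceed half the optimum by a factor $1+\Omega(k^{-2})$. Layer $C_j$ is fine enough to preserve part of this gain.

## 4 Tightness of Performance Bounds

The constant 2 in Corollary 1 cannot be lowered, even with unlimited computation between distance evaluations. The argument is the standard one with a hidden pair (cf. [11]), and we include it for completeness.

**Proposition 2.** *Let $N\ge2k$. Suppose an algorithm returns $k$ points with a factor below 2, with probability at least $1/2$, in every metric space. Then it needs $\Omega(N^2)$ distance evaluations in the worst case for $N$ insertions and one query.*

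*Proof.* Place $k-2$ points at distance 2 from all other points. Put the remaining $n=N-k+2$ points at mutual distance 1, except for a uniformly random pair at distance 2. This is a metric with $d^*=2$, and every $k$-set of diversity above 1 contains the hidden pair. An algorithm that makes $Q$ evaluations returns such a set with probability at most $(Q+1)/\binom n2$. ∎

Randomization is also necessary. By [2, Theorem 3], a deterministic algorithm with polylogarithmic time per operation cannot estimate the optimal 1-center cost within a constant factor in general metrics. A constant-factor solution for $k=2$ would give such an estimate.

The order $k^{-2}$ in Theorem 2 is the limit of our argument that each round removes at most one optimal point. In a regular $2k$-gon, the two neighbors of any vertex belong to a common optimal solution. Both are at distance
$$\frac{d^*}{2\cos(\pi/(2k))}=\big(1+O(k^{-2})\big)\frac{d^*}{2}$$
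from that vertex. This example does not rule out a better Euclidean factor by other methods.

## 5 Conclusion

The factor 6 of incremental cover trees can be replaced by $2+\varepsilon$ in every metric space, with worst-case time bounds and with updates that depend on earlier answers. On Euclidean data, the cover tree itself supports a factor strictly below 2.

Two questions remain. First, Theorem 1 has update time nearly linear in $k$ when a constant fraction of the points may be missing, but cubic time when exactly $k$ are required. We do not know whether this gap is necessary. Second, the gain in Theorem 2 vanishes as $k$ grows, and we do not know whether a gain independent of $k$ is possible in polynomial time.

## Appendix A: Proof of Theorem 1

If $\Lambda>N$, running GMM at query time already meets the stated bounds. We therefore assume $\Lambda\le N$.

We keep one copy of the structure below for each threshold
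$$r=\tfrac12d_{\min}(1+\varepsilon/2)^a\le\tfrac12 d_{\max},\qquad a=0,1,\dots$$
There are $O(\Lambda)$ thresholds. Fix one of them.

Every insertion creates a new item, which records its insertion time and later its deletion time. We also keep a list of the current pool and a log of the updates. Put $V_t=\emptyset$ for $t\le0$. The parameters are
$$h=\lceil\log_2(4/\delta)\rceil,\qquad L=\max\{1,\lceil\log_2(N/k)\rceil\},\qquad \mu=\lceil384h^2L/\delta\rceil,$$
$$\tau_i=2^{L-i}k,\quad n_i=\mu\tau_i\quad(1\le i\le L),\qquad s_j=16hk\,2^j\quad(1\le j\le h).$$
Note that $n_1\ge N$ and $n_i\ge\mu k$.

### A.1 Runs and Layers

A point $x$ is *exposed* for a set $S$ if $|S|<k$ and $d(x,S)\ge r$. To *offer* $x$ to $S$ means to add $x$ to $S$ if it is exposed. An offer takes time $O(k)$.

A set built from $\emptyset$ by offers has at most $k$ points, and their pairwise distances are at least $r$. A point that ceases to be exposed never becomes exposed again.

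A *layer at level $i$* is a chain of sets
$$U_i=A_0\supseteq A_1\supseteq\dots\supseteq A_h,\qquad |U_i|\le\min\{n_i,N\},$$
together with a *remainder* $W_i\subseteq U_i$. Each $A_j$ is regarded as an array of $n_i$ cells, padded with blanks.

The layer defines $h$ random *batches*. Batch $j$ consists of $s_j$ independent uniform draws from the array of $A_{j-1}$. A *run* through layers $1,\dots,i$ starts with $S=\emptyset$ and draws all their batches afresh, in order. It offers each non-blank draw to $S$, whether or not that item has since been deleted. A run makes $O(Lhk/\delta)$ draws and takes time $O(Lhk^2/\delta)$.

**Lemma 1.** *Start from any set $S$, and offer $s$ independent uniform draws from an array of $n$ cells that holds a set $A$. The expected number of points of $A$ that are exposed at the end is at most $kn/s$.*

*Proof.* Let $e_a$ be the number of exposed points of $A$ after $a$ draws. Given the past, draw $a+1$ adds a point with probability $e_a/n$. At most $k$ points are added, and $e_a$ is non-increasing. Hence
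$$k\ge\sum_{a=0}^{s-1}\frac{\mathbb E e_a}{n}\ge \frac{s\,\mathbb Ee_s}{n}.\qquad∎$$

### A.2 Constructing a Layer

Given layers $1,\dots,i-1$, call layer $i$ *valid* if it has the following three properties. The probabilities refer to a fresh run through layers $1,\dots,i$.

- *Shrinking:* $|W_i|\le n_i/4$.
- *Covering:* each $x\in U_i\setminus W_i$ is exposed after layer $i$ with probability at most $\delta/4$.
- *Spreading:* each $x\in U_i$ is added during layer $i$ with probability at most $32h^2k/n_i$.

**Lemma 2.** *Let layers $1,\dots,i-1$ be arbitrary, and let $|U_i|\le\min\{n_i,N\}$. For any constant $c'$, a layer on $U_i$ can be constructed in worst-case time $O(n_ik\delta^{-1}\log N)$. It always satisfies shrinking, and it is valid with probability at least $1-N^{-c'}$.*

*Proof.* Put $A_0=U_i$. Suppose $A_0,\dots,A_{j-1}$ are fixed. They determine the distribution of a run up to the end of batch $j$ of layer $i$. Let $q_j(x)$ be the probability that $x$ is exposed at that moment.

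Perform $T_j=\lceil K2^j\ln N\rceil$ independent such runs, where $K$ is a large constant. Let $A_j$ consist of the points of $A_{j-1}$ that end up exposed in at most $2^{-j-1}T_j$ of these runs. After step $h$, put $W_i=U_i\setminus A_h$. If this set has more than $n_i/4$ points, replace it by $\emptyset$.

By the Chernoff bounds, a point with $q_j(x)>2^{-j}$ is kept with probability at most $\exp(-2^{-j}T_j/8)$. A point with $q_j(x)\le2^{-j-2}$ is dropped with probability at most $\exp(-2^{-j}T_j/12)$. There are at most $hN$ decisions. For large $K$, with probability at least $1-N^{-c'}$, the following therefore holds for all $j$:
$$q_j(x)\le2^{-j}\quad\text{for }x\in A_j,\qquad q_j(x)>2^{-j-2}\quad\text{for }x\in A_{j-1}\setminus A_j. \tag{1}$$
We show that (1) implies validity.

*Shrinking.* Apply Lemma 1 conditionally on the state before batch $j$. This gives $\sum_{x\in A_{j-1}}q_j(x)\le kn_i/s_j$. By (1),
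$$|A_{j-1}\setminus A_j|\le \frac{2^{j+2}kn_i}{s_j}=\frac{n_i}{4h}.$$
Summing over $j$ gives $|U_i\setminus A_h|\le n_i/4$, so $W_i$ is not replaced.

*Covering.* A point of $U_i\setminus W_i=A_h$ has $q_h(x)\le2^{-h}\le\delta/4$.

*Spreading.* A point $x$ can be added in batch $j$ only if it lies in $A_{j-1}$, is exposed before the batch, and is drawn in the batch. For $x\in A_{j-1}$, the probability of being exposed before the batch is at most $2^{-(j-1)}$. This is trivial for $j=1$ and follows from (1) otherwise. Being drawn is independent of this event and has probability at most $s_j/n_i$. The total probability is at most
$$\sum_{j=1}^h2^{-(j-1)}\frac{s_j}{n_i}=\frac{32h^2k}{n_i}.$$

*Time.* There are $\sum_jT_j=O(\delta^{-1}\log N)$ runs. Performing one run and testing all points for exposure takes time $O(Lhk^2/\delta+n_ik)$. This is $O(n_ik)$ because $n_i\ge\mu k$. ∎

### A.3 Insertions and Deletions

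A *block at level $i$* is a time interval $J=[a\tau_i,(a+1)\tau_i)$ with $a\in\mathbb Z$. Its *snapshot time* is $\sigma(J)=(a-2)\tau_i$, so
$$t-\sigma(J)<3\tau_i\qquad\text{for all }t\in J. \tag{2}$$
For $i\ge2$, the *parent* $J'$ of $J$ is the block at level $i-1$ that contains $J$.

Each block has one layer, with ground set $U(J)$ and remainder $W(J)$. Let $I(u,v]$ denote the items inserted at times in $(u,v]$. Define
$$U(J)=\begin{cases}V_{\sigma(J)}&\text{if }i=1,\\[2pt] V_{\sigma(J)}\cap\big(W(J')\cup I(\sigma(J'),\sigma(J)]\big)&\text{if }i\ge2.\end{cases}$$
The layer of $J$ is built by Lemma 2, with the layers of its ancestors as layers $1,\dots,i-1$. This work is spread evenly over the updates $\sigma(J)+1,\dots,\sigma(J)+\tau_i$. Blocks with $\sigma(J)\le0$ have empty layers, which are valid and need no work.

*The sizes are admissible.* We always have $|U(J)|\le N$, and $N\le n_1$. For $i\ge2$, shrinking and (2) give
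$$|U(J)|\le n_{i-1}/4+3\tau_{i-1}\le n_{i-1}/2=n_i.$$

*The layers are ready in time.* If $J'$ begins at time $u$, its layer is complete at time $u-\tau_{i-1}=u-2\tau_i\le\sigma(J)$. Thus all ancestors of $J$ are complete before work on $J$ starts. The layer of $J$ is complete before $J$ begins.

*Update time.* The set $U(J)$ can be listed in time $O(n_i)$ from the log and the time stamps. For $i\ge2$ we start from $W(J')$. For $i=1$ we start from the ground set of the preceding block, which is complete at time $\sigma(J)$. At each level, one layer is under construction at any moment. The work per update and threshold is therefore
$$O\Big(\sum_{i=1}^L\frac{n_ik\log N}{\delta\,\tau_i}\Big)=O\big(k\delta^{-2}h^2L^2\log N\big).$$
Summing over the thresholds gives the claimed update time.

*Adaptivity.* The input to the construction for $J$ is determined at time $\sigma(J)$, before any of its random bits are drawn. Later updates do not affect this computation. Lemma 2 therefore applies conditionally on the history up to $\sigma(J)$, whatever the adversary sees or does afterwards.

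### A.4 Bound on the Diversity

Consider a query at time $t$. Let $J_1\supseteq\dots\supseteq J_L$ be the blocks that contain $t$. Write $U_i$, $W_i$ and $\sigma_i$ for their ground sets, remainders and snapshot times. Put $\sigma_{L+1}=t$ and
$$U_{L+1}=V_t\cap\big(W_L\cup I(\sigma_L,t]\big).$$
As before, $|U_{L+1}|\le n_L/2$.

A *trial* performs a fresh run through the $L$ layers and then offers every point of $U_{L+1}$. If the resulting set is $S$, the trial outputs $S\cap V_t$. It *succeeds* if $|S\cap V_t|>(1-\delta)k$.

**Lemma 3.** *Fix the history up to the query. If the $L$ layers are valid and $r\le d^*/2$, then a trial succeeds with probability at least $1/2$.*

*Proof.* We first show that every $x\in V_t$ lies in $U_{L+1}$ or in some $U_i\setminus W_i$. The times $\sigma_1,\dots,\sigma_{L+1}$ increase, and $x$ is in the pool from its insertion until time $t$. Hence $x\in U_i$ for the first $i$ such that $x$ was inserted by time $\sigma_i$. Whenever $x\in W_i$, we also have $x\in U_{i+1}$. The claim follows by induction.

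No point of $U_{L+1}$ is exposed at the end of a trial. By covering, every other point of $V_t$ is exposed at the end with probability at most $\delta/4$. Fix an optimal solution $S^*\subseteq V_t$, and let $Y$ be the number of its points that are exposed at the end. Then
$$\mathbb EY\le\delta k/4.$$

Next we show that $|S|\ge k-Y$. This is clear if $|S|=k$. Otherwise, each of the $k-Y$ unexposed points of $S^*$ is at distance less than $r$ from some point of $S$. No point of $S$ serves two of them, because $2r\le d^*$.

Let $Z=|S\setminus V_t|$. A point added during layer $i\le L$ belongs to $U_i\subseteq V_{\sigma_i}$. By (2), at most $3\tau_i$ points of $U_i$ have been deleted since time $\sigma_i$. These points are determined by the history, so spreading gives
$$\mathbb EZ\le\sum_{i=1}^L3\tau_i\cdot\frac{32h^2k}{n_i}=\frac{96h^2Lk}{\mu}\le\frac{\delta k}4.$$

Finally, $|S\cap V_t|\ge k-Y-Z$, and Markov's inequality gives $\Pr[Y+Z\ge\delta k]\le1/2$. ∎

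The query performs $\lceil(c+1)\log_2N\rceil$ trials for every threshold. It returns the output of a successful trial at the largest threshold that has one. If no trial succeeds, it returns any $k$ points of the pool. A trial takes time $O(n_Lk)=O(k^2\delta^{-1}h^2L)$, which gives the claimed query time.

There are $O(\Lambda L)$ layers in use at time $t$. If $c'$ in Lemma 2 is large enough, all of them are valid except with probability $N^{-c}/2$.

Let $r$ be the largest threshold that is at most $d^*/2$. Then $r\ge d^*/(2+\varepsilon)$. If the layers are valid, Lemma 3 shows that some trial at this threshold succeeds, except with probability $N^{-c-1}\le N^{-c}/2$. In that case the returned set lies in $V_t$, has more than $(1-\delta)k$ and at most $k$ points, and has diversity at least $r$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### B.1 Bound for Peeling

**Lemma 4.** *Let $C$ be a finite subset of a Euclidean space, and let $\theta>0$.*

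*(a) A successful call Peel$(C,\theta)$ returns a set of diversity at least $\theta$.*

*(b) If $C$ contains $k$ points of diversity at least $2r$, and $\theta\le(1+5\kappa)r$, then the call succeeds.*

*Proof.* (a) Consecutive values among $0=\rho_1\le\dots\le\rho_g=R$ differ by less than $\theta$. If $R\ge2k\theta$, each interval in step 3 therefore contains one of these values. By the triangle inequality, points chosen from different intervals are more than $\theta$ apart. Points added in step 4 are at least $\theta$ apart by construction.

(b) Let $P\subseteq C$ consist of $k$ points with $div(P)\ge2r$. We may assume that step 3 never returns. It suffices to show that step 4 removes at most one point of $P$, because $X$ then stays nonempty until $|S|=k$.

A removed point $x$ satisfies $d(p,x)<R+\theta\le\rho_{g+1}$, and hence $d(p,x)\le R$. Suppose two points $x,x'\in P$ are removed in the same step. Let $z$ be their midpoint, and put $w=\|x-x'\|/2\ge r$. The parallelogram law gives
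$$\|z-y\|^2+w^2=\tfrac12\big(\|x-y\|^2+\|x'-y\|^2\big)<\theta^2, \tag{3}$$
$$\|z-p\|^2+w^2=\tfrac12\big(\|x-p\|^2+\|x'-p\|^2\big)\le R^2. \tag{4}$$
By (4), $R\ge w>0$ and
$$\|z-p\|\le\sqrt{R^2-w^2}\le R-\frac{w^2}{2R}.$$
Since $\|y-p\|=R<2k\theta$, it follows that
$$\|z-y\|\ge\frac{w^2}{2R}>\frac{r^2}{4k\theta}.$$
Substituting this into (3) gives $\theta^2>r^2+r^4/(16k^2\theta^2)$. With $\lambda=\theta/r$, this reads
$$\lambda^2(\lambda^2-1)>\frac1{16k^2}.$$
On the other hand, $\lambda\le1+u$ with $u=5\kappa=1/(40k^2)\le1/160$. Therefore
$$\lambda^2(\lambda^2-1)\le(1+u)^2(2+u)\,u\le2.1\,u<\frac1{16k^2},$$
a contradiction. ∎

### B.2 Bound on the Diversity

Summing the covering radii along a path in the tree gives
$$d(v,C_\ell)\le2^{\ell+1}\qquad\text{for all }v\in V\text{ and all }\ell. \tag{5}$$
The termination layer $C_i$ has at least $k$ points, so separation gives $d^*>2^i$. The layer $C_{i+1}$ has fewer than $k$ points, so two optimal points share a nearest point in $C_{i+1}$. Together with (5), this yields
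$$2^i<d^*\le2^{i+3}. \tag{6}$$

Move each optimal point to a nearest point of $C_j$. By (5), every pairwise distance decreases by at most $2^{j+2}\le\kappa2^i<\kappa d^*$. Thus $C_j$ contains $k$ distinct points of diversity at least $(1-\kappa)d^*$. By Lemma 4(b), Peel$(C_j,\theta)$ succeeds whenever
$$\theta\le\theta^*:=(1+5\kappa)(1-\kappa)\,\frac{d^*}{2}.$$

By (6), $\theta_0<d^*/2\le\theta^*$, so the call at $\theta_0$ succeeds. Also $\theta_A>d^*$, so the call at $\theta_A$ fails by Lemma 4(a).

The binary search keeps a successful lower endpoint and a failing upper endpoint, so it does not require success to be monotone in $\theta$. It ends at an index $a$ with $\theta_{a+1}>\theta^*$. Its output satisfies
$$div(S)\ge\theta_a>\frac{(1+5\kappa)(1-\kappa)}{1+\kappa}\cdot\frac{d^*}2\ge(1+2\kappa)\frac{d^*}2,$$
where the last inequality uses $\kappa\le1/7$. Consequently
$$\frac{d^*}{div(S)}\le\frac2{1+2\kappa}\le2-2\kappa=2-\frac1{100k^2}.$$

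### B.3 Complexity

By (5), fewer than $k$ balls of radius $2^{i+2}$ cover $V$. Each of them is covered by $2^{D(i-j+3)}$ balls of radius $2^{j-1}$. By separation, each small ball contains at most one point of $C_j$. Since $2^{i-j+3}\le64/\kappa=12800k^2$, we obtain $|C_j|\le m$.

Single-child chains of the tree are contracted. Expanding its nodes in order of decreasing level therefore finds $i$ and lists $C_j$ in time $O(m\log m)$. One call of Peel has at most $k$ rounds, each taking time $O(m\log m)$. Since $A=O(1/\kappa)=O(k^2)$, the binary search makes $O(\log k)$ calls. The total time is $O(km\log m\log k)$, which proves Theorem 2. ∎
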